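# A Short Proof of the Efficiency Theorem for Long-Term Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-term effect of a treatment can sometimes be recovered by pairing a short experiment with observational records. Chen and Ritzwoller (2023) derived the efficient influence function for this effect in two models. This paper gives one short proof that covers both models and also yields uniqueness of the influence function. The pathwise derivative is read off an exact formula for the difference between two values of the estimand. The tangent space is found by constructing potential outcomes for any observed distribution that satisfies one inequality.

**Keywords:** Long-Term Treatment Effects, Efficient Influence Function, Tangent Space

**JEL Codes:** C13, C14

## 1. Introduction

Many experiments end before the outcome of greatest interest can be measured. Athey, Chetty, and Imbens (2020) and Athey, Chetty, Imbens, and Kang (2019) give conditions under which an observational sample supplies the missing link between short-term and long-term outcomes. The main theorem of Chen and Ritzwoller (2023, Theorem 3.1), hereafter CR, gives the efficient influence function for the long-term average treatment effect under each set of conditions.

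CR treat the two models separately. In each, they factor the likelihood, parametrize the tangent space, and conjecture an influence function. They then check five score equations in the first model and three in the second. Two further proofs show that the influence functions are unique (their Theorem 3.2).

This paper replaces these four proofs with two observations. First, double robustness gives an exact formula of the form $\tau(Q)-\tau(P)=\int f\,d(Q-P)$. Dividing by the path parameter gives the pathwise derivative, and no nuisance function is ever differentiated. Second, a distribution with overlap can be equipped with potential outcomes as soon as a certain density ratio is at most one. If this inequality has slack, every small bounded tilt of the data distribution stays in the model, so the tangent space is everything. A short extra step handles the case without slack.

Section 2 describes the models. Section 3 states the theorem. Section 4 concludes. Appendix A contains the complete proof. Appendix B, which the proof does not use, examines the role of two-sided paths.

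### 1.1 Related literature

The theorem is due to CR. The quickest route to its formulas that I know is the recursive Riesz representation of Chernozhukov, Newey, Singh, and Syrgkanis (2022), and the weights $\alpha$ and $\beta$ below are their representers up to normalization. Lemma A.1 is a case of the mixed bias property in that paper and in Rotnitzky, Smucler, and Robins (2021); see also Remark 3.2 of CR. This route gives an orthogonal moment. To obtain the theorem, one must still prove pathwise differentiability and find the tangent space of the causal model.

For the first task, Kennedy (2022) and Chen, Kennedy, and Balakrishnan (2026) pass from expansions or orthogonality to differentiability under regularity conditions. Luedtke and Chung (2023) extend a derivative from a dense set of scores by means of a Lipschitz bound. Here, evaluating the regressions at the midpoint of two distributions reduces the task to the classical argument for differentiating a mean (Bickel et al., 1993, Appendix A.5).

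For the second task, I follow the strategy of Chen and Xie (2025), who study other causal models by constructing latent variables that reproduce a given observed distribution. They attribute local just-identification in the present setting to CR and to the 2025 revision of Athey, Chetty, and Imbens. The inequality used below is the familiar compatibility condition between experimental and observational distributions (Manski, 1990; Tian and Pearl, 2000). The subtraction in Lemma A.2 appears, for means, in Lemma 1 of Ghassami et al. (2022). No result from these papers is assumed in the proof.

### 1.2 Notation

The space of mean-zero, square-integrable functions under $P$ is $L_0^2(P)$. For measures, $Q\le R$ means that $Q(D)\le R(D)$ for every event $D$, and $fP$ is the measure with density $f$ relative to $P$. Relations between conditional quantities hold almost surely.

## 2. Problem Formulation

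### 2.1 Data and Estimand

A unit has covariates $X$, a binary treatment $W$, and a label $G$, which is $0$ in the experiment and $1$ in the observational sample. Its short-term and long-term potential outcomes are $U=(S(0),Y(0),S(1),Y(1))$. All variables are Euclidean, and $Y(w)$ is scalar. The law of $(X,G,W,U)$ is $P_\star$, and the realized outcomes are $S=S(W)$ and $Y=Y(W)$. The estimand is
$$\tau_1=\mathbb E_{P_\star}[Y(1)-Y(0)\mid G=1].$$

### 2.2 Identifying Assumptions

The assumptions are numbered as in CR. Each is imposed for all $w,g\in\{0,1\}$.

**Assumption 2.1** (Randomization). $W\perp U\mid X,G=0$.

**Assumption 2.2** (Overlap). For some $\varepsilon>0$, both $P_\star(W=w\mid S,X,G=g)$ and $P_\star(G=g\mid S,X,W=w)$ lie in $[\varepsilon,1-\varepsilon]$.

**Assumption 2.3** (External Validity). $G\perp U\mid X$.

**Assumption 2.4** (Latent Unconfoundedness). $W\perp Y(w)\mid S(w),X,G=1$.

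**Assumption 2.5** (Surrogacy). $W\perp Y\mid S,X,G=0$.

**Assumption 2.6** (Comparability). $G\perp Y\mid S,X$.

**Definition 2.1.** The *Latent Unconfounded Treatment Model* imposes Assumptions 2.1–2.4. The observation is $B=(GY,S,W,G,X)$. In this model, put $Z=(S,X,W)$.

**Definition 2.2.** The *Statistical Surrogacy Model* imposes Assumptions 2.1–2.3, 2.5, and 2.6. The observation is $B=(GY,S,(1-G)W,G,X)$. In this model, put $Z=(S,X)$.

In either case, $\mathcal P$ denotes the set of laws of $B$ that arise in this way and have $\mathbb E[GY^2]<\infty$. The indicator $I_w=(1-G)\mathbf 1\{W=w\}$ is observed in both models. For a law $P$ of $B$, define
$$m=\frac{\mathbb E[GY\mid Z]}{\mathbb E[G\mid Z]},\qquad \bar m_w=\frac{\mathbb E[I_w\,m\mid X]}{\mathbb E[I_w\mid X]},\qquad \tau(P)=\frac{\mathbb E[G(\bar m_1-\bar m_0)]}{\mathbb E[G]}.\tag{2.1}$$
The next result is from the two papers of Athey and coauthors. Its short proof is included in Appendix A.1.

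**Proposition 2.1.** *In both models, $\tau_1=\tau(P)$.*

## 3. Semiparametric Efficiency

### 3.1 Nuisance Functions

In the notation of CR, the outcome means are
$$\begin{aligned}
\mu_w(s,x)&=\mathbb E[Y\mid S=s,X=x,W=w,G=1], & \bar\mu_w(x)&=\mathbb E[\mu_w(S,X)\mid X=x,W=w,G=0],\\
\nu(s,x)&=\mathbb E[Y\mid S=s,X=x,G=1], & \bar\nu_w(x)&=\mathbb E[\nu(S,X)\mid X=x,W=w,G=0].
\end{aligned}$$
Thus $(m,\bar m_w)$ equals $(\mu_W,\bar\mu_w)$ in the first model and $(\nu,\bar\nu_w)$ in the second. The propensity scores are
$$\begin{aligned}
\rho_w(s,x)&=P_\star(W=w\mid S(w)=s,X=x,G=1), & \pi&=P(G=1),\\
\varrho(s,x)&=P(W=1\mid S=s,X=x,G=0), & \varrho(x)&=P(W=1\mid X=x,G=0),\\
\gamma(s,x)&=P(G=1\mid S=s,X=x), & \gamma(x)&=P(G=1\mid X=x).
\end{aligned}$$

### 3.2 Influence Functions and Efficiency Bounds

I use the definitions of van der Vaart (1998, Section 25.3) and Chen and Santos (2018). A *path* with *score* $h\in L_0^2(P)$ is a family $\{P_t:0\le t<t_0\}\subset\mathcal P$ with $P_0=P$ and
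$$\int\Big(\frac{\sqrt{dP_t}-\sqrt{dP}}{t}-\frac h2\sqrt{dP}\Big)^2\to0\qquad\text{as }t\to0.\tag{3.1}$$
Along a path, the overlap constant is fixed and $\mathbb E_{P_t}[GY^2]$ is bounded. CR leave moment conditions implicit in their theorem, but some such bound is needed even to differentiate an ordinary mean. A path is *two-sided* if $t$ ranges over $(-t_0,t_0)$.

The *tangent space* is the closed linear span of the scores. An *influence function* is a $\phi\in L^2_0(P)$ such that $(\tau(P_t)-\tau(P))/t\to\mathbb E_P[\phi h]$ along every path. It is *efficient* if it lies in the tangent space.

**Theorem 3.1** (CR, Theorems 3.1 and 3.2). *At every $P$ in either model, the tangent space is $L^2_0(P)$, and $\tau_1$ has exactly one influence function, which is efficient.*

*(1) In the Latent Unconfounded Treatment Model, it is*
$$\begin{aligned}
\psi_1={}&\frac g\pi\left(\frac{w(y-\mu_1(s,x))}{\rho_1(s,x)}-\frac{(1-w)(y-\mu_0(s,x))}{\rho_0(s,x)}+\bar\mu_1(x)-\bar\mu_0(x)-\tau_1\right)\\
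&+\frac{1-g}\pi\,\frac{\gamma(x)}{1-\gamma(x)}\left(\frac{w(\mu_1(s,x)-\bar\mu_1(x))}{\varrho(x)}-\frac{(1-w)(\mu_0(s,x)-\bar\mu_0(x))}{1-\varrho(x)}\right).
\end{aligned}$$

*(2) In the Statistical Surrogacy Model, it is*
$$\begin{aligned}
\xi_1={}&\frac g\pi\left(\frac{\gamma(x)}{\gamma(s,x)}\,\frac{1-\gamma(s,x)}{1-\gamma(x)}\,\frac{(\varrho(s,x)-\varrho(x))(y-\nu(s,x))}{\varrho(x)(1-\varrho(x))}+\bar\nu_1(x)-\bar\nu_0(x)-\tau_1\right)\\
&+\frac{1-g}\pi\,\frac{\gamma(x)}{1-\gamma(x)}\left(\frac{w(\nu(s,x)-\bar\nu_1(x))}{\varrho(x)}-\frac{(1-w)(\nu(s,x)-\bar\nu_0(x))}{1-\varrho(x)}\right).
\end{aligned}$$

*If $\rho_0$ and $\rho_1$ are bounded away from one, the same conclusions hold when only two-sided paths are admitted.*

**Remark 3.1.** The last sentence of the theorem is the setting in which CR work. They use two-sided paths, and they state in their Section 3.1 that overlap keeps $\rho_w$ away from zero and one. In fact, overlap gives only the lower bound. The main statement above therefore does without the upper bound. For two-sided paths, Appendix B shows that $\rho_w<1$ almost surely is enough, and that the conclusion can fail otherwise. ∎

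Both formulas are instances of one expression. Define the weights
$$\alpha=\mathbb E[G\mid X]\left(\frac{I_1}{\mathbb E[I_1\mid X]}-\frac{I_0}{\mathbb E[I_0\mid X]}\right),\qquad \beta=G\,\frac{\mathbb E[\alpha\mid Z]}{\mathbb E[G\mid Z]}.\tag{3.2}$$
The first step of the proof shows that $\psi_1$ and $\xi_1$ both equal
$$\phi=\frac1\pi\Big(\beta\,(Y-m)+\alpha\,(m-\bar m_W)+G\,(\bar m_1-\bar m_0-\tau(P))\Big).\tag{3.3}$$
The three terms are orthogonal. The second vanishes when $G=1$, the others vanish when $G=0$, and the first has mean zero given $(Z,G)$. This gives the variance of $\phi$.

**Corollary 3.1.** *In either model, the semiparametric efficiency bound for $\tau_1$ is*
$$\pi^{-2}\,\mathbb E\big[\beta^2(Y-m)^2+\alpha^2(m-\bar m_W)^2+G(\bar m_1-\bar m_0-\tau_1)^2\big].$$

## 4. Conclusion

For the purpose of efficiency, the two models differ only in whether the outcome regression conditions on treatment. In both, double robustness determines the pathwise derivative, and a direct construction of potential outcomes determines the tangent space. The same two steps may be useful in other data combination problems whose assumptions restrict the observed distribution only through inequalities.

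## Appendix A. Proofs for Results in the Main Text

### A.1 Proof of Proposition 2.1

The law of $Y$ given $(S,X,W,G=0)$ equals its law given $(Z,G=1)$. In the surrogacy model, this follows from Assumptions 2.5 and 2.6. In the other model, Assumptions 2.1, 2.3, and 2.4 show in turn that the law of $Y(w)$ given $(S(w),X)$ is the same on the events $\{W=w,G=0\}$, $\{G=0\}$, $\{G=1\}$, and $\{W=w,G=1\}$. Overlap makes the relevant null sets agree and the expectations finite. Hence
$$\bar m_w=\mathbb E[Y(w)\mid X,W=w,G=0]=\mathbb E[Y(w)\mid X,G=1],$$
where the second equality uses Assumptions 2.1 and 2.3. Now average over $X$ given $G=1$. ∎

### A.2 Proof of Theorem 3.1

The first three steps show that (3.3) matches the stated formulas and is an influence function. The last two show that the tangent space is $L_0^2(P)$. This suffices, because the difference of two influence functions is orthogonal to the tangent space.

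**The Common Formula.** For a law $Q$ of $(X,G,W,S)$ with overlap, define, conditionally on $X$,
$$a_w(ds)=Q(S\in ds,\,W=w\mid X,G=1),\qquad b_w(ds)=Q(S\in ds\mid X,W=w,G=0).$$
The total mass of $a_w$ is $e_w=Q(W=w\mid X,G=1)$. By Bayes' rule,
$$\rho_w^Q:=\frac{da_w}{db_w}=\frac{Q(G=1\mid S,X,W=w)}{Q(G=0\mid S,X,W=w)}\cdot\frac{\mathbb E_Q[I_w\mid X]}{\mathbb E_Q[G\mid X]}.\tag{A.1}$$
When $Q$ is induced by $P_\star$, Assumptions 2.1 and 2.3 make $b_w$ the law of $S(w)$ given $(X,G=1)$. In that case $\rho^Q_w=\rho_w\le1$.

If $Z=(S,X,W)$, comparing (3.2) with (A.1) gives $\beta=G(2W-1)/\rho_W$, so $\phi=\psi_1$. If $Z=(S,X)$, then $\mathbb E[G\mid Z]=\gamma(S,X)$ and
$$\mathbb E[\alpha\mid Z]=\frac{\gamma(X)(1-\gamma(S,X))}{1-\gamma(X)}\left(\frac{\varrho(S,X)}{\varrho(X)}-\frac{1-\varrho(S,X)}{1-\varrho(X)}\right),$$
so $\phi=\xi_1$.

**An Exact Difference Formula.** Fix a path $P_t$ with score $h$. For suitable constants $c,C>0$, it lies in the set $\mathcal Q$ of all laws of $B$ satisfying
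$$\mathbb E[G\mid Z]\ge c,\qquad \mathbb E[I_w\mid X]\ge c\quad(w=0,1),\qquad \mathbb E[GY^2]\le C.$$
This set is convex. For example, the first condition says that $\mathbb E[(G-c)f(Z)]\ge0$ for all bounded $f\ge0$.

Formulas (2.1) and (3.2) make sense for every $Q\in\mathcal Q$, and a superscript will indicate the law used. Uniformly over $\mathcal Q$, the quantities $1/\pi^Q$, $\alpha^Q$, and $\beta^Q$ are bounded; choose versions of the conditional expectations for which the bounds hold everywhere. By Jensen's inequality, $m^Q$ and $\bar m^Q_w$ are uniformly bounded in $L^2(Q)$, and so $\tau(Q)$ is bounded.

Take the weights in (3.3) from one law and the regressions from another:
$$\phi_{Q,R}=\frac1{\pi^Q}\Big(\beta^Q(Y-m^R)+\alpha^Q(m^R-\bar m^R_W)+G\big(\bar m^R_1-\bar m^R_0-\tau(R)\big)\Big).$$

**Lemma A.1.** *If $Q,R\in\mathcal Q$ and $Q\le2R$, then $\tau(Q)-\tau(R)=\int\phi_{Q,R}\,d(Q-R)$.*

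*Proof.* All terms are integrable under $R$, and hence under $Q$. By (2.1), each of the three terms of $\phi_{Q,R}$ has mean zero under $R$. By (3.2), for integrable $f,f_0,f_1$,
$$\mathbb E_Q[\beta^Qf(Z)]=\mathbb E_Q[\alpha^Qf(Z)],\qquad \mathbb E_Q[\alpha^Qf_W(X)]=\mathbb E_Q[G(f_1(X)-f_0(X))].$$
So the regressions cancel under $Q$, leaving
$$\mathbb E_Q[\phi_{Q,R}]=\mathbb E_Q[\beta^QY]/\pi^Q-\tau(R).$$
The case $R=Q$ shows that $\mathbb E_Q[\beta^QY]/\pi^Q=\tau(Q)$. ∎

Apply the lemma to $Q=P_t$ and to $Q=P$, both times with the midpoint $R_t=(P+P_t)/2$, and subtract:
$$\tau(P_t)-\tau(P)=\int\phi_t\,d(P_t-P),\qquad \phi_t=\tfrac12\big(\phi_{P_t,R_t}+\phi_{P,R_t}\big).\tag{A.2}$$
By the bounds above, $\int\phi_t^2\,d(P+P_t)$ is bounded in $t$. This is the purpose of the midpoint.

**The Pathwise Derivative.** It remains to pass to the limit in (A.2). Let $t\to0$ along any sequence. Let $p_t$ and $p$ be densities with respect to a probability measure $\lambda$ that dominates $P$ and these $P_t$. The following fact is used twice.

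> $(*)$ Suppose that $u_t$ is bounded in $L^2(\lambda)$ and tends to $u\in L^2(\lambda)$ in $P$-probability. Suppose that $v_t\to v$ in $L^2(\lambda)$, where $v=0$ on $\{p=0\}$. Then $u_tv_t\to uv$ in $L^1(\lambda)$.

Indeed, by Cauchy–Schwarz we may replace $v_t$ with $v$. The functions $(u_t-u)v/p$ tend to zero in $P$-probability. They are uniformly $P$-integrable, because $\int_D|(u_t-u)v|\,d\lambda\le\|u_t-u\|_{L^2(\lambda)}(\int_Dv^2\,d\lambda)^{1/2}$ for every event $D$. This proves $(*)$.

First, $\phi_t\to\phi$ in $P$-probability. To see this, let $Q_t$ be $P_t$ or $R_t$, with density $q_t$. Suppose that $f_t\to f\in L^2(P)$ in $P$-probability and that $\mathbb E_{Q_t}[f_t^2]$ is bounded. Then $(*)$, with $u_t=f_t\sqrt{q_t}$ and $v_t=\sqrt{q_t}$, gives $f_tq_t\to fp$ in $L^1(\lambda)$. Thus, for any conditioning variable $V$,
$$\mathbb E_{Q_t}[f_t\mid V]=\frac{\mathbb E_\lambda[f_tq_t\mid V]}{\mathbb E_\lambda[q_t\mid V]}\longrightarrow\mathbb E_P[f\mid V]\quad\text{in }P\text{-probability}.$$
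Apply this successively to the expectations in (2.1) and (3.2), where all denominators are at least $c$.

Second, apply $(*)$ with $u_t=\phi_t(\sqrt{p_t}+\sqrt p)$ and $v_t=(\sqrt{p_t}-\sqrt p)/t$. By (A.2) and (3.1),
$$\frac{\tau(P_t)-\tau(P)}t=\int u_tv_t\,d\lambda\longrightarrow\int2\phi\sqrt p\cdot\frac h2\sqrt p\,d\lambda=\mathbb E_P[\phi h].$$
Since $\phi=\phi_{P,P}\in L^2_0(P)$, it is an influence function.

**Construction of Potential Outcomes.** The next lemma gives a way to check that a perturbed distribution belongs to the model.

**Lemma A.2.** *Let $Q$ be a law of $(X,G,W,S,GY)$ with overlap and $\mathbb E_Q[GY^2]<\infty$. Suppose that*

*(i) the law of $Y$ given $(S,X,W,G=1)$ is a kernel $k(\cdot\mid Z)$, and*

*(ii) $\rho^Q_w\le1$ for $w=0,1$.*

*Then the law of $B$ under $Q$ belongs to $\mathcal P$.*

*Proof.* By (ii), $c_w=(b_w-a_w)/e_{1-w}$ is a probability measure. Draw $(X,G)$ from $Q$. Then, given $X$ and using fresh randomness at each step:

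1. Draw $(W',S')$ from the $Q$-law of $(W,S)$ given $(X,G=1)$, whatever the value of $G$.
2. Set $S(W')=S'$, and draw $S(1-W')$ from $c_{1-W'}$.
3. For each $w$, draw $Y(w)$ from $k(\cdot\mid Z)$ with $(S(w),w)$ in place of $(S,W)$.
4. If $G=1$, set $W=W'$. If $G=0$, draw $W$ from its $Q$-law given $(X,G=0)$.

Given $X$, the law of $S(w)$ is $a_w+e_{1-w}c_w=b_w$. The construction therefore reproduces $Q$ in both samples, and in particular overlap holds. Steps 1–3 ignore $G$, which gives Assumption 2.3. Step 4 gives Assumption 2.1, and step 3 gives Assumption 2.4. Finally, $Y$ has law $k(\cdot\mid Z)$ given $(S,X,W,G)$. When $Z=(S,X)$, this gives Assumptions 2.5 and 2.6. ∎

**The Tangent Space.** Define a law $\tilde P$ as follows. Draw $(X,G,W,S)$ as under $P_\star$ and, when $G=1$, draw $Y$ from its $P$-law given $(Z,G=1)$. Then $B$ has law $P$, condition (i) holds, and $\rho_w^{\tilde P}=\rho_w$.

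Let $h(B)$ be bounded with mean zero. Such functions are dense in $L_0^2(P)$, so it suffices to show that $h$ is in the linear span of the scores. Put
$$Q_t=(1+th)\tilde P,\qquad \delta=|t|\,\|h\|_\infty\le1/4.$$
Condition (i) holds for $Q_t$. It is automatic when $Z=(S,X,W)$. In the surrogacy model, $h$ does not involve $W$ on $\{G=1\}$. The law of $W$ given $(Y,S,X,G=1)$ is therefore unchanged, and it remains free of $Y$.

The tilt multiplies every conditional law by a density between $r=(1-\delta)/(1+\delta)$ and $1/r$. Hence $Q_t$ has overlap constant $\varepsilon/2$. Writing a superscript $t$ for quantities computed under $Q_t$, we also have
$$1/\rho_w^t\ \ge\ r^2/\rho_w\ \ge\ (1-4\delta)/\rho_w.\tag{A.3}$$
If $\rho_0$ and $\rho_1$ are bounded away from one, then (ii) holds for all small $|t|$. By Lemma A.2, $(1+th)P$ is a two-sided path with score $h$. This completes the proof in that case.

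In general, $\rho_w^t$ may exceed one by $O(t)$. To correct this, move the experiment slightly toward the observational sample. Let $K=8\|h\|_\infty/\varepsilon$ and let $t\ge0$ be small. Modify $Q_t$ only by replacing each $b_w^t$ with
$$(1-Kt)\,b^t_w+Kt\,a^t_w/e^t_w.$$
Condition (i) is unaffected. Condition (ii) now holds, because (A.3) and $e^t_w\le1-\varepsilon/2$ show that the new value of $db_w/da_w$ is
$$\frac{1-Kt}{\rho_w^t}+\frac{Kt}{e_w^t}\ \ge\ (1-Kt-4\delta)+Kt\Big(1+\frac\varepsilon2\Big)\ \ge\ 1.$$
Relative to $\tilde P$, the modified law has density
$$(1+th)(1+Kt\,j_t),\qquad j_t=(1-G)\big(\rho^t_W/e^t_W-1\big).$$
Each $j_t$ is a bounded function of $B$, and $j_t\to j_0$ uniformly. The density is thus $1+t(h+Kj_0)+o(t)$ uniformly, so overlap and the moment bound persist for small $t$. By Lemma A.2, $h+Kj_0$ is a score. The same construction, with the same $K$ and with $0$ in place of $h$, shows that $Kj_0$ is a score. The difference of these two scores is $h$. ∎

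## Appendix B. Additional Results on Two-Sided Paths

**Proposition B.1.** *Suppose that only two-sided paths are admitted.*

*(1) If $\rho_0,\rho_1<1$ almost surely, the conclusions of Theorem 3.1 hold.*

*(2) There is a law in the Latent Unconfounded Treatment Model at which $\psi_1$ is not in the tangent space.*

*Proof.* (1) Take $Q_t=(1+th)\tilde P$ as above, with $t$ of either sign. For each $w$, put $n_t=(\rho_w^t-1)_+$ and $N_t=\int n_t\,db^t_w$. By (A.3), $n_t$ is uniformly $O(t)$, and at almost every point it vanishes for small $|t|$. By dominated convergence, $N_t$ is uniformly $O(t)$ and almost surely $o(t)$. Replace $b_w^t$ with the probability measure
$$a_w^t+\frac{e^t_{1-w}}{e^t_{1-w}+N_t}\,(b^t_w-a^t_w)_+.$$
This measure is at least $a^t_w$, and its density relative to $b^t_w$ is $1+O(n_t+N_t)$. Lemma A.2 therefore gives laws $(1+th+t\zeta_t)P\in\mathcal P$, where $\zeta_t$ is uniformly bounded and tends to zero almost surely. By dominated convergence, they form a two-sided path with score $h$.

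(2) Take no covariates, a binary $S$, and $Y=S$. Let $G$ and $W$ be independent fair coins. Let $P(S=1\mid G,W)$ be $1/4$ when $(G,W)=(0,1)$ and $1/2$ otherwise. Overlap holds, and (A.1) gives $\rho_1(1)=1$, $\rho_1(0)=1/3$, and $\rho_0=1/2$. So $P\in\mathcal P$ by Lemma A.2.

Since $a_1\le b_1$ throughout the model, the functional
$$Q\mapsto Q(S=1\mid W=1,G=0)-Q(S=1,W=1\mid G=1)$$
is nonnegative on $\mathcal P$. It vanishes at $P$, so its derivative along every two-sided path is zero. All two-sided scores are therefore orthogonal to its gradient,
$$\chi=4I_1(S-\tfrac14)-2G(SW-\tfrac14).$$
Here $\psi_1=4I_1(S-\tfrac14)-4I_0(S-\tfrac12)$, and $\mathbb E_P[\psi_1\chi]=3/4\ne0$. ∎
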